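\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label={\upshape(\roman*)}}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rate}{\mathcal{R}_\theta}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

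\begin{document}

\title[Sharp uniform approximation rates in high dimensions]{Sharp uniform approximation rates for neural networks over high-dimensional non-compact domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how well a single-hidden-layer neural network with $N$ neurons can approximate a Barron function of $m$ variables, together with its derivatives, in a weighted supremum norm over $\R^m$ or uniformly on the Euclidean ball. For Barron's original class and the usual activation functions, the error is at most of order $\min(m^{1/4}N^{-1/2},N^{-1/3})$, which improves the classical bound $m^{1/2}N^{-1/2}$. We prove that this is sharp up to logarithms as soon as $m \geq C\log N$. In particular, the dimension-independent rate of uniform approximation is $N^{-1/3}$ and not $N^{-1/2}$. The lower bound holds for arbitrary parameters in the case of ReLU and other splines, and for parameters of subexponential size in the case of smooth activation functions such as the sigmoid. We obtain the corresponding rates for every smoothness and every polynomial weight. Moreover, every non-polynomial Lipschitz activation function has a dimension-independent exponent between $1/3$ and $1/2$, and the value $1/2$ is attained by periodic activation functions and by deep ReLU networks.
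\end{abstract}

\maketitle

\section{Introduction}

Single-hidden-layer neural networks are dense in the continuous functions on a compact set whenever their activation function is continuous and non-polynomial (see \cite{cybenko89,leshno93}). In recent years, this property has been carried over to non-compact domains by Cuchiero et al.~\cite{cuchiero23}, van Nuland~\cite{vannuland24}, and Neufeld and Schmocker~\cite{ns24}; see also \cite{st26}. In particular, \cite{ns24} proves denseness in weighted $C^k$-spaces over $\R^m$, where the error and its derivatives are controlled at every input $u$ relative to $(1+\Vert u \Vert)^\gamma$.

In high dimensions, the decisive question is how many neurons such an approximation takes. Barron~\cite{barron93} showed that a function whose Fourier transform has a finite first moment can be approximated by $N$ neurons with $L^2$-error $\mathcal{O}(N^{-1/2})$, whatever the dimension $m$. Rates of this kind are known in Sobolev spaces for general activation functions \cite{siegel20} and in weighted Sobolev spaces over unbounded domains \cite{ns24,abdeljawad24}. All of them control an average error. For the weighted $C^k$-norm, \cite{ns24} gives no rate. Even on the unit ball, the uniform bound $\mathcal{O}(m^{1/2}N^{-1/2})$ of Barron~\cite{barron92} (see also \cite{yukich95,caragea23,liao25}) depends on the dimension and carries no information for $m \geq N$. To our knowledge, it was not known how much of this dependence is necessary.

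In this paper, we determine the joint dependence on $m$ and $N$, both in weighted $C^k$-spaces over $\R^m$ and on the ball. For Barron's class, the ReLU activation function, and $m \geq C \log N$, the worst-case uniform error is
\begin{equation*}
	\min\big( m^{1/4} N^{-1/2}, \, N^{-1/3} \big)
\end{equation*}
up to logarithmic factors. Hence, a uniform accuracy $\varepsilon$ can be reached in all dimensions at once, but this takes about $\varepsilon^{-3}$ neurons instead of $\varepsilon^{-2}$. We also show that the exponent depends on the architecture. About $\varepsilon^{-3}$ neurons suffice for every non-polynomial Lipschitz activation function, so that ReLU is as inefficient as such a function can be. On the other hand, periodic activation functions and deep ReLU networks need only about $\varepsilon^{-2}$ neurons.

The exponent $1/3$ has the following origin. On a ball of radius $R$, a function with bounded frequencies can oscillate $R$ times in one direction and, within each oscillation, depend on $R^2$ further directions. We show that a ReLU network has to spend $R^2$ separate neurons on each oscillation. The difficulty is that neurons are not local and that their coefficients may be arbitrarily large. Here non-compactness helps: there is a kernel on the whole plane whose projections are all multiples of one compactly supported function (Lemma~\ref{LemKernel}). Testing against it removes exactly all neurons whose kink belongs to another oscillation.

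\subsection{Outline}

Section~\ref{SecJoint} states the rates as a function of the dimension and the number of neurons. Section~\ref{SecFree} treats dimension-independent rates and their dependence on the activation function and the depth. The proofs are collected in Section~\ref{SecProofs}.

\subsection{Notation}

We write $\Vert \cdot \Vert$ for the Euclidean norm, $\ii$ for the imaginary unit, $\widehat{g}(\xi) := \int e^{-\ii \xi^\top u} g(u) du$ for the Fourier transform (likewise for measures), and $\Delta_h g := g(\cdot+h)-g$. Throughout, we fix
\begin{equation*}
	k \in \N_0, \qquad s \in (0,\infty), \qquad \gamma \in (0,\infty], \qquad \theta := \min(s,\gamma).
\end{equation*}
For a $C^k$-function $f$ on $\R^m$ and $\gamma < \infty$, we use the possibly infinite norm
\begin{equation*}
	\Vert f \Vert_{k,\gamma} := \max_{\vert \alpha \vert \leq k} \sup_{u \in \R^m} \frac{\Vert \partial_\alpha f(u) \Vert}{(1+\Vert u \Vert)^\gamma}
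\end{equation*}
of \cite{ns24}. The value $\gamma = \infty$ stands for the unit ball, i.e.~$\Vert f \Vert_{k,\infty} := \max_{\vert \alpha \vert \leq k} \sup_{\Vert u \Vert \leq 1} \Vert \partial_\alpha f(u) \Vert$. In both cases, $\Vert f \Vert_{k,\gamma} \leq 2^\theta \Vert f \Vert_{k,\theta}$.

Constants $c,C>0$, and those implied by $\lesssim$, $\gtrsim$, and $\asymp$, depend only on $k,s,\gamma$, and the activation function. They never depend on the input dimension $m$, the output dimension $d$, or the number of neurons $N \geq 2$.

\section{Approximation rates in weighted $C^k$-spaces}
\label{SecJoint}

We first fix the approximants and the functions to be approximated.

\begin{definition}
	For $\rho \in C^k(\R)$ and $W \in [1,\infty]$, let $\mathcal{NN}^\rho_{m,d}(N;W)$ be the set of functions
	\begin{equation*}
		\R^m \ni u \quad \mapsto \quad \varphi(u) = \sum_{i=1}^N y_i \rho\big( a_i^\top u - b_i \big) \in \R^d
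	\end{equation*}
	whose parameters $y_i \in \R^d$, $a_i \in \R^m$, and $b_i \in \R$ have norm at most $W$.
\end{definition}

\begin{definition}
	The \emph{Barron class} $\mathbb{B}^{k+s}_{m,d}$ consists of the functions $f(u) = \re \int_{\R^m} e^{\ii \xi^\top u} \lambda(d\xi)$, where $\lambda$ is a $\C^d$-valued measure with $\int (1+\Vert \xi \Vert)^{k+s} \vert \lambda \vert(d\xi) \leq 1$. The worst-case error is
	\begin{equation*}
		E^\rho(m,N;W) := \sup_{d \in \N} \, \sup_{f \in \mathbb{B}^{k+s}_{m,d}} \, \inf_{\varphi \in \mathcal{NN}^\rho_{m,d}(N;W)} \Vert f-\varphi \Vert_{k,\gamma},
	\end{equation*}
	and we omit $W$ if $W = \infty$.
\end{definition}

All lower bounds below hold already for $d=1$. In this section, we consider the following activation functions.

\begin{assumption}
	\label{Ass}
	The function $\rho \in C^k(\R)$ is non-polynomial and $\rho^{(k)}$ is locally Lipschitz. Moreover, there are a finite non-empty set $Z \subset \R$ and some $A \in \N$ such that $\rho$ is smooth on $\R \setminus Z$ and
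	\begin{equation}
		\label{EqSymbol}
		\big\vert \rho^{(j)}(t) \big\vert \leq A^{j+1} j! \, (1+\vert t \vert)^A \dist(t,Z)^{-j}, \qquad j \in \N_0, \quad t \in \R \setminus Z.
	\end{equation}
	We call such a $\rho$ a \emph{spline} if it is a polynomial on each component of $\R \setminus Z$. In this case, we take $A$ to be at least the degree of every piece.
\end{assumption}

\begin{example}
	\label{Ex}
	The following activation functions satisfy Assumption~\ref{Ass}. They include all those in \cite[Example~3.3]{ns24}.
	\begin{center}
		\upshape
		\begin{tabular}{ll|l|l}
			& Activation function & Order $k$ & Spline \\
			\hline
			(a) & ReLU, leaky ReLU, hard tanh & $k=0$ & yes \\
			(b) & $\max(t,0)^q$ with $q \in \N$ & $k \leq q-1$ & yes \\
			(c) & Sigmoid, tanh, arctan, softplus, SiLU, GELU & $k \in \N_0$ & no \\
			\hline
		\end{tabular}
	\end{center}
\end{example}

With $\overline{m} := \min(m,N^{2/3})$, we define the rate
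\begin{equation*}
	\Rate(m,N) :=
	\begin{cases}
		(\overline{m}/N)^\theta, & 0 < \theta \leq 1/2, \\
		\overline{m}^{\,3/4-\theta/2} N^{-1/2}, & 1/2 < \theta < 3/2, \\
		N^{-1/2}, & \theta \geq 3/2.
	\end{cases}
\end{equation*}
The following is our main result. Its proof is given in Sections~\ref{SecUpper} and~\ref{SecLower}.

\begin{theorem}
	\label{ThmJoint}
	Let $\rho$ satisfy Assumption~\ref{Ass}. Then there is a constant $C \geq 1$ such that the following holds.
	\begin{enumerate}
		\item\label{ThmJoint1} For all $m$ and $N$, we have $E^\rho(m,N;CN) \leq C \, \Rate(m,N) \log^2 N$. The logarithm can be omitted if $\theta > 1/2$ and $\theta \neq 3/2$.
		\item\label{ThmJoint2} If $m \geq C \log N$ and $W \in [1,\infty)$, then $E^\rho(m,N;W) \geq C^{-1} \Rate(m,N) \, (\log (2NW))^{-C}$.
		\item\label{ThmJoint3} If $m \geq C \log N$ and $\rho$ is a spline, then $E^\rho(m,N) \geq C^{-1} \Rate(m,N) \, (\log (2N))^{-C}$.
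	\end{enumerate}
\end{theorem}

For $k=0$, $s=1$, and $\gamma=\infty$, we obtain the sharp form of Barron's uniform approximation theorem on the ball.

\begin{corollary}
	Let $\rho$ be the ReLU function. Every $f \in \mathbb{B}^1_{m,d}$ admits a network $\varphi$ with $N$ neurons such that
	\begin{equation*}
		\sup_{\Vert u \Vert \leq 1} \Vert f(u)-\varphi(u) \Vert \leq C \min\big( m^{1/4} N^{-1/2}, \, N^{-1/3} \big).
	\end{equation*}
	For every $m \geq C \log N$, this bound is optimal up to a power of $\log N$, even if arbitrary parameters are allowed.
\end{corollary}

\begin{remark}
	Theorem~\ref{ThmJoint} relates to earlier approximation rates as follows.
	\begin{enumerate}
		\item For $s=1$, the uniform bound $\mathcal{O}(m^{1/2}N^{-1/2})$ is due to Barron~\cite{barron92} for the Heaviside function and to Caragea et al.~\cite[Proposition~2.2]{caragea23} for ReLU. Derivatives were included in \cite{yukich95}. Our improvement uses Euclidean geometry. On the cube $[-1,1]^m$, with frequencies measured in the $\ell^1$-norm, Lemma~\ref{LemVertex} shows that $m^{-1}\sum_j \cos(u_j)$ has distance at least $c$ from all networks with $N \leq m/2$ neurons.
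		\item For $s \leq 1/2$, Liao et al.~\cite{liao25} obtained the uniform bound $\mathcal{O}((m \log N)^{1/2} N^{-s})$ on the cube, with a lower bound $N^{-s}$ that does not grow with $m$. For $s \geq 2$, the rate $N^{-1/2}$ for ReLU on the ball follows from the integral representation in \cite{klusowski18} and the contraction principle. Theorem~\ref{ThmJoint} identifies $3/2$ as the threshold for this rate to hold independently of $m$.
		\item In fixed dimension, the exponent $1/2$ can be improved by a term of order $1/m$ (see \cite{klusowski18,ma22,siegel22,siegel25}). Hence, the lower bounds cannot hold without a condition such as $m \geq C\log N$.
		\item For $\gamma<\infty$, the weighted Sobolev norms of \cite[Theorem~3.6]{ns24} satisfy
		\begin{equation*}
			\Vert f \Vert_{W^{k,p}(U,w)}^p \leq \binom{m+k}{k} \Vert f \Vert_{k,\gamma}^p \int_U (1+\Vert u \Vert)^{\gamma p} w(u) du.
		\end{equation*}
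		For $\theta > 3/2$, one network therefore attains the rate $N^{-1/2}$ on $\mathbb{B}^{k+s}_{m,d}$ for all $p \in [1,\infty)$ and all weights for which the integral is finite. The rate in \cite{ns24}, proved for a ridgelet-Barron space, is $N^{-(1-1/\min(2,p))}$.
	\end{enumerate}
\end{remark}

\begin{remark}
	For the functions in Example~\ref{Ex}~(c), the upper and lower exponents agree whenever $CN \leq W \leq \exp(N^{o(1)})$. We do not know whether the lower bound persists for these functions if the parameters are unrestricted.
\end{remark}

\section{Dimension-independent rates}
\label{SecFree}

We now consider the error that $N$ neurons guarantee in all dimensions,
\begin{equation*}
	E^\rho(N) := \sup_{m \in \N} E^\rho(m,N).
\end{equation*}
Over the whole space, its order can be determined without logarithmic losses. The results of this section are proved in Section~\ref{SecProofFree}.

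\begin{theorem}
	\label{ThmExact}
	Let $\rho$ satisfy Assumption~\ref{Ass} and let $\theta < 3/2$. Then $E^\rho(N) \lesssim N^{-\theta/3}$. If $\rho$ is a spline and $\gamma < \infty$, then
	\begin{equation*}
		E^\rho(N) \asymp N^{-\min(s,\gamma)/3}.
	\end{equation*}
\end{theorem}

Thus, a slowly growing weight limits the rate in the same way as a lack of smoothness. Next, we drop Assumption~\ref{Ass}.

\begin{theorem}
	\label{ThmAll}
	Let $\theta \leq 1$ and let $\rho \in C^q(\R)$ be non-polynomial with $\rho^{(q)}$ Lipschitz, for some $q \geq k$. Then
	\begin{equation*}
		N^{-\theta/2} \lesssim E^\rho(N) \lesssim N^{-\theta/3} \log^2 N.
	\end{equation*}
	If $\rho$ is moreover periodic, then $E^\rho(N) \asymp N^{-\theta/2}$.
\end{theorem}

Both exponents are attained, by Theorem~\ref{ThmJoint}~\ref{ThmJoint3} and the periodic case. Unlike \cite[Theorem~3.6]{ns24}, Theorem~\ref{ThmAll} does not require the Fourier transform of $\rho$ to be a function away from the origin.

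Finally, depth closes the gap between the two exponents.

\begin{proposition}
	\label{PropDeep}
	Let $k=0$ and $\theta \leq 1$. For every $f \in \mathbb{B}^s_{m,d}$ there is a feedforward ReLU network $\varphi$ with $\mathcal{O}(\log N)$ hidden layers and at most $N$ hidden neurons in total such that $\Vert f-\varphi \Vert_{0,\gamma} \lesssim (N/\log N)^{-\theta/2}$. Conversely, feedforward networks of any depth with at most $N$ neurons in the first hidden layer have worst-case error at least $cN^{-\theta/2}$.
\end{proposition}

The gains from depth in \cite{bresler20,liao25} concern Barron classes of low smoothness. Together with Theorem~\ref{ThmJoint}, Proposition~\ref{PropDeep} separates shallow from deep ReLU networks on Barron's original class.

\section{Proofs}
\label{SecProofs}

We use symmetrization, Gaussian concentration, and the inequalities of Efron--Stein, Sudakov--Fernique, and Bernstein in their standard forms (see \cite{blm13}). We also use Fr\'echet's theorem that a continuous function $\rho$ with $\Delta_h^j \rho = 0$ for all $h>0$ is a polynomial.

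We fix an even probability density $\varpi$ on $\R$ such that
\begin{equation}
	\label{EqDensity}
	\widehat{\varpi} \geq 0, \qquad \operatorname{supp} \widehat{\varpi} \subseteq [-\tfrac14,\tfrac14], \qquad \varpi(t) \leq C e^{-c\sqrt{\vert t \vert}}, \qquad \varpi \geq c \text{ on } [-1,1].
\end{equation}
One may take the normalized square of the inverse Fourier transform of an even non-negative bump function of Gevrey class $2$ supported in $[-1/8,1/8]$. Note that $\widehat{\varpi}(\tau) \geq 1-C\tau^2$ and $\int \vert t \vert^p \varpi(t) dt \leq (Cp^2)^p$ for $p \geq 1$.

\subsection{Proof of results in Section~\ref{SecJoint}}

By distinguishing the ranges $R \leq \sqrt{\overline{m}}$, $\sqrt{\overline{m}} \leq R \leq N/\overline{m}$, and $R \geq N/\overline{m}$, one checks that
\begin{equation}
	\label{EqRate}
	\Rate(m,N) = \max_{R \geq 1} R^{-\theta} \min\bigg\lbrace 1, \Big( \frac{R \min(m,R^2)}{N} \Big)^{1/2} \bigg\rbrace,
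\end{equation}
and that the maximum is attained in $[1,N]$. In particular, $\Rate(m,N) \geq N^{-\theta}$.

\subsubsection{Sampling in the weighted $C^k$-norm}

For $y \in \C^d$ with $\Vert y \Vert \leq 1$, $\xi \in \R^m$, and $g \in C^k(\R;\C)$, we define the ridge function
\begin{equation*}
	[y,\xi,g](u) := (1+\Vert \xi \Vert)^{-k-\theta} \re\big( y \, g(\xi^\top u) \big).
\end{equation*}
If $g$ is a network with complex readouts, then $[y,\xi,g]$ is a real network with the same number of neurons. Since $1+\vert \xi^\top u \vert \leq (1+\Vert \xi \Vert)(1+\Vert u \Vert)$, we have
\begin{equation}
	\label{EqRidge}
	\Vert [y,\xi,g] \Vert_{k,\theta} \leq \Vert g \Vert_{k,\theta}.
\end{equation}
By the polar decomposition of $\lambda$, every $f \in \mathbb{B}^{k+s}_{m,d}$ can be written as
\begin{equation}
	\label{EqRepr}
	f = \E\,[y,\xi,g_*], \qquad g_*(t) := e^{\ii t},
\end{equation}
for a random pair $(y,\xi)$ with $\Vert y \Vert \leq 1$. We will replace $g_*$ by a random univariate network that is independent of $(y,\xi)$.

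For $K \geq 1$, let $\mathcal{G}_K$ be the set of $g \in W^{k+1,\infty}(\R;\C)$ with $\vert g^{(j)}(t) \vert \leq \min\lbrace 1,(1+\vert t \vert)/K \rbrace^\theta$ for all $j \leq k+1$ and a.e.~$t$. Moreover, we set
\begin{equation*}
	\Psi(T) := \big( m \log(1+T^2/m) \big)^{1/2}, \qquad \Theta(K,n) := \sup_{T \geq K} T^{-\theta} \min\big\lbrace 1, \Psi(T)/\sqrt{n} \big\rbrace.
\end{equation*}
The function $\Psi$ is increasing, $\Psi(T) \asymp T$ for $T \leq \sqrt{m}$, and
\begin{equation}
	\label{EqPsi}
	\log(2T) \leq \Psi(T)^2 \leq \alpha^{-1} m^{1-\alpha} T^{2\alpha}, \qquad T \geq 1, \quad \alpha \in (0,1].
\end{equation}
The next proof combines a vector contraction argument (cf.~\cite{maurer16}) with a covering at the scale $\sqrt{m}$.

\begin{proposition}
	\label{PropSample}
	Let $(y_i,\xi_i,g_i)$, $i=1,...,n$, be i.i.d.~with $\Vert y_i \Vert \leq 1$ and $g_i \in \mathcal{G}_K$, and let $X_i := [y_i,\xi_i,g_i]$. Then
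	\begin{equation*}
		\E \bigg\Vert \frac1n \sum_{i=1}^n (X_i - \E X_i) \bigg\Vert_{k,\theta} \lesssim \Theta(K,n).
	\end{equation*}
\end{proposition}
\begin{proof}
	Write $\Theta := \Theta(K,n)$. By \eqref{EqRidge}, the left-hand side is at most $2K^{-\theta}$, so we may assume that $\Psi(K) < \sqrt{n}$. Fix $j \leq k$. For $r \in \lbrace 1,2,4,... \rbrace$ and $p = (z_0,...,z_j,w)$ in the product of the unit balls of $\R^m,...,\R^m,\R^d$, let
	\begin{equation*}
		G_i(p) := r^{-\theta} w^\top D^j X_i(r z_0)[z_1,...,z_j], \qquad S_r := \sup_p \frac1n \sum_{i=1}^n \big( G_i(p) - \E G_i(p) \big).
	\end{equation*}
	The derivatives of order $j$ contribute at most $2^\theta \sup_r S_r$ to the norm. Put $T_i := \max\lbrace K, r(1+\Vert \xi_i \Vert) \rbrace$ and $e_i := \xi_i/(1+\Vert \xi_i \Vert)$. The definition of $\mathcal{G}_K$ gives $\vert G_i \vert \leq T_i^{-\theta}$ and
	\begin{equation}
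		\label{EqLip}
		\vert G_i(p)-G_i(p') \vert \leq T_i^{-\theta} \Big( T_i \vert e_i^\top (z_0-z_0') \vert + \sum_{l=1}^j \vert e_i^\top (z_l-z_l') \vert + \vert y_i^\top (w-w') \vert \Big).
	\end{equation}
	By the Efron--Stein inequality, $\Var S_r \lesssim \max(K,r)^{-2\theta}/n$. Together with \eqref{EqPsi}, this yields
	\begin{equation*}
		\E \sup_r S_r - \sup_r \E S_r \leq \Big( \sum_r \Var S_r \Big)^{1/2} \lesssim K^{-\theta} \sqrt{\log(2K)/n} \leq \Theta.
	\end{equation*}
	It remains to bound $\E S_r$ for fixed $r$. We symmetrize with independent standard Gaussian variables $\zeta_i$ and condition on the sample. It then suffices to show that the subadditive set function $H(I) := \E_\zeta \sup_p \sum_{i \in I} \zeta_i G_i(p)$ satisfies $H(\lbrace 1,...,n \rbrace) \lesssim n\Theta$.

	By \eqref{EqLip}, the increments of this process are dominated in $L^2$, up to a constant, by those of a Gaussian process that is linear in $p$. Hence, if $z_0$ is restricted to a ball of radius $\delta$, the Sudakov--Fernique inequality bounds the expected supremum by
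	\begin{equation}
		\label{EqSF}
		C \Big( \sum_{i \in I} T_i^{-2\theta} (1+\delta T_i)^2 \Big)^{1/2}.
	\end{equation}
	We split the indices into three sets. For $I_0 := \lbrace i: \Psi(T_i) \geq \sqrt{n} \rbrace$, we have $H(I_0) \leq \sum_{i \in I_0} T_i^{-\theta} \leq n\Theta$. For $I_1 := \lbrace i \notin I_0: T_i \leq \sqrt{m} \rbrace$, we have $T_i^{1-\theta} \lesssim T_i^{-\theta}\Psi(T_i) \leq \sqrt{n}\,\Theta$, so \eqref{EqSF} with $\delta=1$ gives $H(I_1) \lesssim n\Theta$.

	If further indices remain, then $T_* := \max(K,\sqrt{m})$ satisfies $\Psi(T_*) < \sqrt{n}$. For $T = 2^l T_*$, $l \in \N_0$, let $I$ consist of the remaining indices with $T \leq T_i < 2T$. We cover the range of $z_0$ by at most $(3T/\sqrt{m})^m$ balls of radius $\sqrt{m}/T$. On each of them, \eqref{EqSF} is $\lesssim T^{-\theta}\sqrt{mn}$. Since the process has variance at most $nT^{-2\theta}$, Gaussian concentration and a union bound give
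	\begin{equation*}
		H(I) \lesssim T^{-\theta} \big( nm \log(3T/\sqrt{m}) \big)^{1/2} \lesssim 2^{-l\theta} \sqrt{l+1} \, \sqrt{n} \, T_*^{-\theta} \Psi(T_*) \leq 2^{-l\theta} \sqrt{l+1} \, n\Theta.
	\end{equation*}
	Summation over $l$ finishes the proof.
\end{proof}

\subsubsection{Proof of the upper bound}
\label{SecUpper}

We represent $g_*$ by periodizing a localized network, in the spirit of \cite{mhaskar94}, and we sample the periods at distance $2^l$ from the origin at a rate depending on $l$. A different multiscale sampling is used in \cite{siegel22,liao25}.

\begin{proof}[Proof of Theorem~\ref{ThmJoint}~\ref{ThmJoint1}]
	Fix an integer $J \geq A+\theta+2$ and $h>0$ with $\sigma := \Delta_h^J \rho \neq 0$. By Assumption~\ref{Ass}, we have $\vert \sigma^{(j)}(t) \vert \lesssim (1+\vert t \vert)^{-\theta-2}$ for $j \leq k+1$. After a dilation of $\sigma$, we may assume that $\widehat{\sigma}(1) \neq 0$. For $U$ uniformly distributed on $[0,2\pi]$ and $l \in \N_0$, let
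	\begin{equation*}
		g_l(t) := \frac{2\pi e^{-\ii U}}{\widehat{\sigma}(1)} \sum_{i \in \mathbb{Z}: \ 2^l \leq \vert i \vert+1 < 2^{l+1}} \sigma(t+U+2\pi i).
	\end{equation*}
	Then $\sum_l \E g_l = g_*$, and $g_l$ has at most $C_0 2^l$ neurons. The derivatives of $g_l$ up to order $k+1$ are $\mathcal{O}(1)$ on $\R$ and $\mathcal{O}(2^{-l\theta})$ for $\vert t \vert \leq 2^l$. Hence, $g_l/C \in \mathcal{G}_{2^l}$.

	In \eqref{EqRepr}, we replace $(y,\xi)$ by $(0,0)$ if $\Vert \xi \Vert > N$, which changes $f$ by at most $N^{-\theta}$. Let $p_l > 0$ with $\sum_{2^l \leq N} p_l \leq 1$. For $2^l \leq N$, we approximate $\E\,[y,\xi,g_l]$ by the average of $n_l := \lfloor p_l N/(C_0 2^l) \rfloor$ independent copies. If $n_l = 0$ or $2^l > N$, we omit this term at a cost $\mathcal{O}(2^{-l\theta})$. The resulting network has at most $N$ neurons and parameters $\mathcal{O}(N)$. By Proposition~\ref{PropSample}, some realization $\varphi$ satisfies
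	\begin{equation*}
		\Vert f-\varphi \Vert_{k,\theta} \lesssim N^{-\theta} + \sum_{2^l \leq N} \delta_l, \qquad \delta_l := \sup_{T \geq 2^l} T^{-\theta} \min\bigg\lbrace 1, \Psi(T) \Big( \frac{2^l}{p_l N} \Big)^{1/2} \bigg\rbrace.
	\end{equation*}
	First, take $p_l := 1/(1+\log_2 N)$. Since $\Psi(T)^2 \lesssim \min(m,T^2) \log N$ for $T \leq N$, the identity \eqref{EqRate} gives $\delta_l \lesssim \Rate(m,N) \log N$. This proves the first assertion.

	To remove the logarithm, we use \eqref{EqPsi} and $\min(1,x) \leq x^\beta$. For $\alpha,\beta \in (0,1]$ with $\alpha\beta \leq \theta$, they give
	\begin{equation}
		\label{EqLevel}
		\delta_l \lesssim 2^{l(\alpha\beta+\beta/2-\theta)} \Big( \frac{m^{1-\alpha}}{p_l N} \Big)^{\beta/2}.
	\end{equation}
	We take $p_l := c \, 2^{-\epsilon \vert l-l_* \vert}$ with a small $\epsilon = \epsilon(\theta)>0$ and make the following choices.
	\begin{enumerate}[label=(\alph*)]
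		\item If $\theta > 3/2$, let $l_* = 0$ and $\alpha=\beta=1$. Then $\sum_l \delta_l \lesssim N^{-1/2}$.
		\item If $\theta < 3/2$, let $2^{l_*} = N^{1/3}$. Use $\alpha=1$ and $\beta = \min(\theta,1)$ for $l \leq l_*$, and $\delta_l \leq 2^{-l\theta}$ for $l > l_*$. Then $\sum_l \delta_l \lesssim N^{-\theta/3}$.
		\item If $1/2 < \theta < 3/2$, let $2^{l_*} = \sqrt{m}$ and $\beta=1$. Use $\alpha = \min(\theta,1)$ for $l \leq l_*$, and $\alpha = (\theta-1/2)/2$ for $l > l_*$. Then $\sum_l \delta_l \lesssim m^{3/4-\theta/2} N^{-1/2}$.
	\end{enumerate}
	In each case, the bounds decrease geometrically in $\vert l-l_* \vert$, and the stated sum is their value at $l=l_*$. Choice (a), or the better of (b) and (c), proves the second assertion.
\end{proof}

\subsubsection{A kernel with compactly supported projections}

Lower bounds for ridge sums often use that their Fourier transform is supported on lines (see, e.g., \cite{eldan16}). The next lemma lets us combine this with localization in the bias.

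\begin{lemma}
	\label{LemKernel}
	Let $M \geq 4$ be even and $D_0 := (M+4)\pi/2$. There are functions $\eta: \R \rightarrow \R$ and $\kappa: \R^2 \rightarrow \R$ with the following properties, where $C$ is an absolute constant.
	\begin{enumerate}
		\item $\eta$ is supported in $[-D_0,D_0]$, $\Vert \eta \Vert_{L^1} \leq C$, $\int \cos(t) \eta(t) dt = 1$, and $\int t^j \eta(t) dt = 0$ for $j < M$.
		\item $\vert \kappa(x) \vert \leq C \min\lbrace 1, (CM/\Vert x \Vert)^{M+2} \rbrace$ for $x \in \R^2$.
		\item For every $\beta \in \R$ and every Borel function $g$ with $g(t) = \mathcal{O}((1+\vert t \vert)^{M-1})$,
		\begin{equation}
			\label{EqSlice}
			\iint g(t+\beta r) \kappa(t,r) \, dt \, dr = e^{-\beta^2} \int g(t) \eta(t) dt, \qquad \iint g(r) \kappa(t,r) \, dt \, dr = 0.
		\end{equation}
		In particular, $\kappa$ annihilates all polynomials of degree less than $M$.
	\end{enumerate}
\end{lemma}
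\begin{proof}
	Define $\eta$ by $\widehat{\eta}(\tau) = h(\tau) := \sin^{M+4}(\pi\tau/2)/\tau^4$. Up to a sign, $\eta$ is the convolution of $M$ copies of $(\delta_{\pi/2}-\delta_{-\pi/2})/2$ and four copies of $\frac12 \one_{[-\pi/2,\pi/2]}$. Moreover, $h$ is even, $h(1)=1$, and $h$ vanishes to order $M$ at zero. This proves (i).

	The function $H(\tau,\zeta) := h(\tau) e^{-\zeta^2/\tau^2}$, with $H(0,\zeta) := 0$, is continuous and integrable. Its inverse Fourier transform is
	\begin{equation*}
		\kappa(t,r) = \frac{1}{2\pi^{3/2}} \re \int_0^\infty \tau h(\tau) e^{-r^2\tau^2/4} e^{\ii \tau \vert t \vert} d\tau,
	\end{equation*}
	so that $\vert \kappa \vert \leq C$. For complex $\tau$, we have $\vert h(\tau) \vert \leq \min\lbrace (\pi/2)^{M+4} \vert \tau \vert^M, \vert \tau \vert^{-4} \rbrace e^{D_0 \vert \im \tau \vert}$. Using this on the real line together with $e^{-x^2/4} \leq e^{1-\vert x \vert}$, we obtain $\vert \kappa(t,r) \vert \leq (CM/\vert r \vert)^{M+2}$. If $\vert t \vert \geq 2D_0$, we rotate the contour to the ray $\arg \tau = \pi/6$. In the sector swept out, the Gaussian factor has modulus at most one, and the arcs do not contribute. Thus,
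	\begin{equation*}
		\vert \kappa(t,r) \vert \leq (\pi/2)^{M+4} \int_0^\infty x^{M+1} e^{-\vert t \vert x/4} dx \leq (CM/\vert t \vert)^{M+2}.
	\end{equation*}
	These three bounds prove (ii).

	In particular, $\kappa$ is integrable with $\widehat{\kappa} = H$. The image of $\kappa \, dt \, dr$ under $(t,r) \mapsto t+\beta r$ has Fourier transform $H(\tau,\beta\tau) = e^{-\beta^2} h(\tau)$, and its image under $(t,r) \mapsto r$ has Fourier transform zero. This proves \eqref{EqSlice}, where the integrals converge absolutely by (ii). Finally, the powers $(t+\beta r)^j$ with $j<M$ span the polynomials of degree less than $M$.
\end{proof}

\subsubsection{Measures that are invisible in given directions}

The first lemma is the extreme point argument of \cite{beck81}.

\begin{lemma}
	\label{LemVertex}
	If $v_1,...,v_n \in \R^m$ and $n \leq m/2$, there is some $z \in [-1,1]^m$ that is orthogonal to all $v_i$ and has at least $m/2$ coordinates equal to $\pm 1$.
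\end{lemma}
\begin{proof}
	Let $z$ be an extreme point of $[-1,1]^m \cap \lbrace v_1,...,v_n \rbrace^\perp$. If more than $n$ coordinates of $z$ were in $(-1,1)$, some non-zero vector supported on them would be orthogonal to all $v_i$, which contradicts extremality.
\end{proof}

If there are more directions than dimensions, we replace $\delta_0-\delta_z$ by a smoothed difference of product measures, similar to Riesz products. We write $\E_\xi$ for the average over a finite set $\Xi$.

\begin{lemma}
	\label{LemMeasure}
	There is an absolute constant $C$ such that the following holds for all $n,B,\ell \in \N$ with $\ell \geq C\log(2n)$. There is a finite set $\Xi \subset \R^{B\ell}$ of vectors of norm $\sqrt{\ell}$ such that, for any $v_1,...,v_n \in \R^{B\ell}$, some signed measure $\mu$ on $\R^{B\ell}$ satisfies:
	\begin{enumerate}
		\item the image of $\mu$ under $z \mapsto v_i^\top z$ vanishes for every $i$;
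		\item $\E_\xi \int e^{-(\xi^\top z)^2} \mu(dz) \geq C^{-1} \ell^{-3} \min\lbrace 1,\sqrt{B/n} \rbrace$;
		\item $\vert \mu \vert(\R^{B\ell}) \leq 2$ and $\int \Vert z \Vert^p \vert \mu \vert(dz) \leq (Cp^2\sqrt{B\ell})^p$ for all $p \geq \ell$.
	\end{enumerate}
\end{lemma}
\begin{proof}
	We split each $v \in \R^{B\ell}$ into blocks $v^{(1)},...,v^{(B)} \in \R^\ell$. Let $J := \lceil 2n\ell^4/B \rceil \leq 2^{\ell-1}$ and fix a set $\Omega \subseteq \lbrace 1 \rbrace \times \lbrace \pm 1 \rbrace^{\ell-1}$ with $J$ elements. Let $\Xi$ consist of the $BJ$ vectors having one block in $\Omega$ and all other blocks zero.

	Given $v_1,...,v_n$, we call $(j,\omega) \in \lbrace 1,...,B \rbrace \times \Omega$ \emph{forbidden} if, for some $i$, we have $\Vert v_i^{(j)} \Vert > \ell^{-2}\Vert v_i \Vert$ and the sign vector of $v_i^{(j)}$ is $\pm\omega$. Each $i$ forbids at most $\ell^4$ pairs, so at least half of all pairs are allowed. Let $\Omega_j$ be the set of $\omega$ for which $(j,\omega)$ is allowed. On $\R^\ell$, we define
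	\begin{equation*}
		G_j(x) := J^{-1/2} \sum_{\omega \in \Omega_j} \cos(\omega^\top x), \qquad P_j^\pm(dx) := \frac{(1 \pm G_j(x))^2}{1+\vert \Omega_j \vert/(2J)} \, \varpi^{\otimes \ell}(x) dx.
	\end{equation*}
	By the support condition in \eqref{EqDensity}, the cosines are orthogonal with respect to $\varpi^{\otimes \ell}$, with mean zero and variance $1/2$. Hence, $P_j^\pm$ are probability measures, and
	\begin{equation}
		\label{EqDiff}
		\widehat{P_j^+}(\zeta) - \widehat{P_j^-}(\zeta) = \frac{2J^{-1/2}}{1+\vert \Omega_j \vert/(2J)} \sum_{\omega \in \Omega_j \cup (-\Omega_j)} \widehat{\varpi}^{\otimes \ell}(\zeta-\omega) \geq 0.
	\end{equation}
	By the Paley--Zygmund inequality, a uniformly random sign vector $e$ satisfies $\vert e^\top v \vert \geq \Vert v \Vert/2$ with probability at least $3/16$. As $n(13/16)^\ell < 1$, there are $e_1,...,e_\ell \in \lbrace \pm 1 \rbrace^{B\ell}$ with $\max_l \vert e_l^\top v_i \vert \geq \Vert v_i \Vert/2$ for all $i$. Let $\nu$ be the law of $\ell^{-2}\sum_l U_l e_l$, where the $U_l$ are independent with density $\varpi$. Then $\widehat{\nu}(\zeta) = \prod_l \widehat{\varpi}(\ell^{-2} e_l^\top \zeta) \geq 0$. We set
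	\begin{equation*}
		\mu := \nu * \Big( \bigotimes_{j=1}^B P_j^+ - \bigotimes_{j=1}^B P_j^- \Big).
	\end{equation*}

	For (i), we show that $\widehat{\mu}(\tau v_i) = 0$ for all $\tau \in \R$. If $\Vert \tau v_i \Vert \geq \ell^2/2$, then $\widehat{\nu}(\tau v_i) = 0$. Otherwise, suppose that \eqref{EqDiff} is non-zero at $\tau v_i^{(j)}$ for some $j$. Then $\tau v_i^{(j)} \in \pm\omega+[-1/4,1/4]^\ell$ for some $\omega \in \Omega_j$. Thus, $v_i^{(j)}$ has sign vector $\pm\omega$ and $\Vert \tau v_i^{(j)} \Vert \geq 1/2 > \ell^{-2}\Vert \tau v_i \Vert$, although $(j,\omega)$ is allowed. Hence, the Fourier transforms of the two products agree at $\tau v_i$ factor by factor.

	For (ii), note that $\int e^{-(\xi^\top z)^2} \mu(dz) = (4\pi)^{-1/2} \int \widehat{\mu}(\tau\xi) e^{-\tau^2/4} d\tau$. If $\xi \in \Xi$ corresponds to $(j,\omega)$, then $\widehat{\mu}(\tau\xi)$ is $\widehat{\nu}(\tau\xi)$ times the value of \eqref{EqDiff} at $\tau\omega$, and is therefore non-negative. If $(j,\omega)$ is allowed and $\vert \tau-1 \vert \leq c/\sqrt{\ell}$, then $\widehat{\varpi}(\tau-1)^\ell \geq 1/2$ and $\widehat{\nu}(\tau\xi) \geq (1-C/\ell^2)^\ell \geq 1/2$. The average in (ii) is thus $\gtrsim (J\ell)^{-1/2}$, and $J \leq 3\ell^4\max(1,n/B)$.

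	For (iii), the density of $P_j^\pm$ is at most $2^{\ell+1}\varpi^{\otimes \ell}$. Hence, for $p \geq \ell$, each coordinate has $L^p$-norm at most $Cp^2$ under both product measures, and also under $\nu$. The claim follows from Minkowski's inequality.
\end{proof}

\subsubsection{Extension of planar splines}

The kernel $\kappa$ has unbounded support, whereas for $\gamma=\infty$ we control a network only on a ball. The following lemma bridges this gap without any bound on the coefficients.

\begin{lemma}
	\label{LemExt}
	Let $G = P_0 + \sum_{i=1}^n P_i \one_{H_i}$, where $n \geq 1$, the $H_i \subset \R^2$ are half-planes with boundary lines $L_i$, and the $P_i$ are polynomials of degree at most $A$. Assume that $\vert G \vert \leq 1$ a.e.~on $[-4,4]^2$. By deleting some terms whose lines miss $[-1,1]^2$ and adding a polynomial of degree at most $A$, one can obtain a function $\widetilde{G}$ with $\widetilde{G} = G$ a.e.~on $[-1,1]^2$ and
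	\begin{equation*}
		\vert \widetilde{G}(x) \vert \lesssim n^{6A+2} (1+\Vert x \Vert)^A \qquad \text{for a.e. } x \in \R^2.
	\end{equation*}
\end{lemma}
\begin{proof}
	We use coordinates $x=(t,r)$ and ignore null sets. Among the lines $L_i$ and $\lbrace r = \pm 4 \rbrace$, there are $\mathcal{O}(n^2)$ crossing points of distinct lines and at most $n$ vertical lines. Choose an interval $(t_*-\delta,t_*+\delta) \subseteq (-1,1)$ with $\delta \gtrsim n^{-2}$ that contains none of their abscissas. The lines then cut $(t_*-\delta,t_*+\delta) \times (-4,4)$ into trapezoids stacked on top of each other, and $G$ is a polynomial on each of them.

	On the line $t=t_*$, each of the intervals $(-4,-3)$ and $(3,4)$ contains a subinterval of length at least $1/(n+1)$ that meets no $L_i$. Let $\mathcal{T}_0,...,\mathcal{T}_p$ be the consecutive trapezoids from the one containing the lower subinterval to the one containing the upper subinterval. Let $\mathcal{T}_j$ lie between the graphs of affine functions $\lambda_j$ and $\lambda_{j+1}$, and let $G = Q_j$ on $\mathcal{T}_j$. Put $\chi_0 := 1$, $\chi_{p+1} := 0$, and $\chi_j := \one_{\lbrace r > \lambda_j(t) \rbrace}$ for $1 \leq j \leq p$. On $\R^2$, we define
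	\begin{equation*}
		G_1 := Q_0 + \sum_{j=1}^p (Q_j-Q_{j-1}) \chi_j = \sum_{j=0}^p Q_j (\chi_j-\chi_{j+1}).
	\end{equation*}
	By the first formula, $G_1$ is a polynomial plus the sum of those $P_i\one_{H_i}$ whose lines are among the graphs of $\lambda_1,...,\lambda_p$. These include every line of slope in $[-1,1]$ that meets $[-1,1]^2$, since such a line has height in $(-3,3)$ at $t_*$.

	We estimate $G_1$ by the second formula. Let $w_j := \lambda_{j+1}(t_*)-\lambda_j(t_*)$, $t' := (t-t_*)/\delta$, and $r' := (r-\lambda_j(t))/w_j$. The affine function $\lambda_{j+1}-\lambda_j$ is positive for $\vert t' \vert < 1$, so it equals $w_j(1+c_jt')$ with $\vert c_j \vert \leq 1$. Therefore, $\mathcal{T}_j$ contains $\lbrace \vert t' \vert < 1/2, \, 0 < r' < 1/2 \rbrace$. By the equivalence of norms on polynomials, $\vert Q_j \vert \lesssim (1+\vert t' \vert+\vert r' \vert)^A$ on $\R^2$. If $0<j<p$, then $\vert r' \vert \leq 1+\vert t' \vert$ wherever $\chi_j \neq \chi_{j+1}$. If $j \in \lbrace 0,p \rbrace$, then $w_j \geq 1/(n+1)$, and so $\vert r' \vert \lesssim n(1+\vert r \vert+\vert t' \vert)$ everywhere. Altogether, $\vert G_1(x) \vert \lesssim n^{3A+1}(1+\Vert x \Vert)^A$.

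	Now, $G-G_1$ has the same form as $G$, involves only the remaining lines, and is $\mathcal{O}(n^{3A+1})$ on $[-4,4]^2$. Repeating the argument with $t$ and $r$ interchanged gives a function $G_2$ with $\vert G_2(x) \vert \lesssim n^{6A+2}(1+\Vert x \Vert)^A$. No line of $G-G_1-G_2$ meets $[-1,1]^2$. On this square, $G-G_1-G_2$ is therefore a polynomial $P$ of size $\mathcal{O}(n^{6A+2})$. We take $\widetilde{G} := G_1+G_2+P$.
\end{proof}

\subsubsection{Proof of the lower bounds}
\label{SecLower}

We write $x = (t,z) \in \R \times \R^{m-1}$. For a finite set $\Xi \subset \R^{m-1}$, our target is a rescaled $k$-fold primitive in $t$ of
\begin{equation*}
	F(t,z) := \cos(t) \, \E_\xi \cos(\xi^\top z).
\end{equation*}

\begin{lemma}
	\label{LemScale}
	Let $\ell,L \geq 1$ and $\Vert \xi \Vert^2 \leq \ell$ for all $\xi \in \Xi$. There are $f \in \mathbb{B}^{k+s}_{m,1}$ and $\omega \in \lbrace 1,L \rbrace$ such that, for every $\varphi \in C^k(\R^m)$, the function $\Phi(x) := (3\ell\omega)^{k+s} \partial_t^k [\varphi(x/\omega)]$ satisfies
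	\begin{equation*}
		\vert \Phi(x)-F(x) \vert \lesssim \ell^{k+s} L^\theta \Vert f-\varphi \Vert_{k,\gamma}, \qquad \Vert x \Vert \leq L.
	\end{equation*}
	If $\gamma < \infty$, this holds for all $x \in \R^m$ with the additional factor $(1+\Vert x \Vert/L)^\gamma$.
\end{lemma}
\begin{proof}
	Let $f(t,z) := (3\ell\omega)^{-k-s} \cos(\omega t-k\pi/2) \, \E_\xi \cos(\omega \xi^\top z)$. Its frequencies have norm at most $\omega\sqrt{\ell+1} \leq 3\ell\omega-1$, so $f \in \mathbb{B}^{k+s}_{m,1}$. Moreover, $\Phi(x)-F(x) = (3\ell)^{k+s} \omega^s \, (\partial_t^k(\varphi-f))(x/\omega)$. Take $\omega := L$ if $s \leq \gamma$, and $\omega := 1$ otherwise.
\end{proof}

We next describe how the kernel acts on $\Phi$ if $\varphi$ is a network with $N$ neurons and $\rho$ satisfies Assumption~\ref{Ass}. In this case,
\begin{equation*}
	\Phi(t,z) = \sum_{i=1}^N \partial_t^k \big[ c_i \rho(\alpha_i t + a_i^\top z - b_i) \big].
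\end{equation*}
Let $M>A$ be as in Lemma~\ref{LemKernel}, and let $D \geq D_0$ and $R \geq 1$ be integers. We call the $i$-th neuron \emph{near} $t_0$ if $\alpha_i \neq 0$ and $\alpha_i t-b_i \in Z$ for some $t \in [t_0-D,t_0+D]$. Each neuron is near at most $\vert Z \vert$ of the points $2\pi Dj$, $j = 0,...,R-1$. We fix one of these points $t_0$ having at most $\vert Z \vert N/R$ near neurons, and we define
\begin{equation*}
	\langle G \rangle_z := \iint G(t_0+t,rz) \kappa(t,r) \, dt \, dr.
\end{equation*}
For $\alpha_i \neq 0$, put $v_i := a_i/\alpha_i$ and $g_i(t) := \frac{d^k}{dt^k} c_i \rho(\alpha_i(t_0+t)-b_i)$. Since $t_0 \in 2\pi\mathbb{Z}$, the identities \eqref{EqSlice} give
\begin{equation}
	\label{EqSeparate}
	\langle \Phi \rangle_z = \sum_{i: \, \alpha_i \neq 0} e^{-(v_i^\top z)^2} \int g_i(t) \eta(t) dt, \qquad \langle F \rangle_z = \E_\xi \, e^{-(\xi^\top z)^2}.
\end{equation}
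If $\rho$ is a spline, only near neurons contribute to this sum. Indeed, for all other neurons $g_i$ is a polynomial of degree less than $M$ on the support of $\eta$.

\begin{proof}[Proof of Theorem~\ref{ThmJoint}~\ref{ThmJoint2} and \ref{ThmJoint3}]
	We treat both parts together. In \ref{ThmJoint3}, the symbol $W$ is to be read as $1$, while the parameters of the network are arbitrary.

	\emph{Step 1: choice of the target.} Let $R \leq N$ be a maximizer in \eqref{EqRate}, rounded up to an integer. We set
	\begin{equation*}
		n := \lceil \vert Z \vert N/R \rceil, \qquad \ell := \lceil C_1 \log N \rceil, \qquad B := \min\lbrace R^2, \lfloor (m-1)/\ell \rfloor \rbrace,
	\end{equation*}
	where $C_1$ is so large that Lemma~\ref{LemMeasure} applies. For $m \geq 2\ell$, we have $B \geq \min(m,R^2)/(4\ell)$. By restricting networks to a coordinate subspace, it suffices to work in $\R^{1+B\ell}$. Let $\Xi$ be the set from Lemma~\ref{LemMeasure}. With its constant $C$, we put
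	\begin{equation*}
		M := 2\lceil C_3 \log(NW) \rceil, \quad D := C_2 M, \quad Y := 4CM^2\sqrt{B\ell}, \quad L := 2\pi DR+4D+4DY.
	\end{equation*}
	Here $C_2$ is a large integer, and $C_3$ is chosen last. In particular, $M \geq \ell$ and $M > A$, so that $L \lesssim RM^4$. We write $\mathsf{P}$ for any quantity bounded by $C(NWM)^C$ with $C$ independent of $C_3$.

	Let $f$ be given by Lemma~\ref{LemScale}, let $\varphi$ be any admissible network, and put $\varepsilon := \sup_{\Vert x \Vert \leq L} \vert \Phi(x)-F(x) \vert$. Choose $t_0$ as above, and let $\mu$ be the measure from Lemma~\ref{LemMeasure} for the vectors $v_i$ of the near neurons. By \eqref{EqSeparate}, the number $S := \int \langle F \rangle_z \mu(dz) \leq 2$ satisfies
	\begin{equation}
		\label{EqSignal}
		S \gtrsim \ell^{-4} R^\theta \, \Rate(m,N) \geq M^{-4} N^{-\theta}.
	\end{equation}

	\emph{Step 2: the network is almost invisible.} We claim that
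	\begin{equation}
		\label{EqBlind}
		\Big\vert \int \langle \Phi \rangle_z \mu(dz) \Big\vert \leq \mathsf{P} \, 4^{-M}.
	\end{equation}
	Near neurons contribute zero by \eqref{EqSeparate} and Lemma~\ref{LemMeasure}~(i). This proves \eqref{EqBlind} for splines. In case \ref{ThmJoint2}, consider a neuron with $\alpha_i \neq 0$ that is not near. For $\vert t \vert \leq D_0 \leq D/2$, the point $\alpha_i(t_0+t)-b_i$ has distance at least $\vert \alpha_i \vert D/2$ from $Z$. Hence, \eqref{EqSymbol} gives $\vert g_i^{(M)}(t) \vert \leq \mathsf{P} \, M! \, (2A/D)^M$, because the powers of $\alpha_i$ cancel. By Taylor's theorem and the vanishing moments of $\eta$,
	\begin{equation*}
		\Big\vert \int g_i(t)\eta(t) dt \Big\vert \leq \mathsf{P} \, (2AD_0/D)^M \leq \mathsf{P} \, 4^{-M}
	\end{equation*}
	if $C_2$ is large. Summing over $i$ gives \eqref{EqBlind}.

	\emph{Step 3: only the ball matters.} Assume that $\varepsilon \leq 1$. Fix $z$, let $\lambda := \max(1,\Vert z \Vert/Y)$, and consider the planar function $G(t,r) := \Phi(t_0+t,rz)$ and the rectangle $\Pi := [-D,D] \times [-D/\lambda,D/\lambda]$. For $(t,r) \in 4\Pi$, we have $\Vert (t_0+t,rz) \Vert \leq L$ and hence $\vert G \vert \leq 2$. We claim that there is a function $\widetilde{G}$ such that, almost everywhere,
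	\begin{equation}
		\label{EqTilde}
		\widetilde{G} = G \text{ on } \Pi, \qquad \vert \widetilde{G}(x) \vert \leq \mathsf{P} \lambda^A (1+\Vert x \Vert)^A \text{ on } \R^2, \qquad \text{and} \qquad \int \widetilde{G}\kappa = \int G\kappa.
	\end{equation}
	In case \ref{ThmJoint2}, we can take $\widetilde{G} := G$. In case \ref{ThmJoint3}, we write each neuron in $G$ as a polynomial plus at most $\vert Z \vert$ ridge functions, each of which is a polynomial times the indicator of a half-plane. We then apply Lemma~\ref{LemExt} after rescaling $\Pi$ to $[-1,1]^2$. A deleted term either depends only on $r$, or has the form $g(t+\beta r)$ with a boundary line that misses $[-D,D] \times \lbrace 0 \rbrace$. In the latter case, $g$ is a polynomial on the support of $\eta$. By Lemma~\ref{LemKernel}, $\kappa$ annihilates all deleted terms and the added polynomial. This proves \eqref{EqTilde}.

	By Lemma~\ref{LemKernel}~(ii), we have $\Vert \kappa \Vert_{L^1} \lesssim M^2$ and, for large $C_2$, also $\int_{\Vert x \Vert > D} (1+\Vert x \Vert)^A \vert \kappa(x) \vert dx \leq \mathsf{P} \, 4^{-M}$. Since $\vert F \vert \leq 1$, it follows from \eqref{EqTilde} that
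	\begin{equation*}
		\vert \langle \Phi-F \rangle_z \vert \leq
		\begin{cases}
			CM^2\varepsilon + \mathsf{P} \, 4^{-M}, & \Vert z \Vert \leq Y, \\
			\mathsf{P} \, (\Vert z \Vert/Y)^M, & \Vert z \Vert > Y.
		\end{cases}
	\end{equation*}

	\emph{Step 4: conclusion.} We integrate the last bound with respect to $\vert \mu \vert$, using Lemma~\ref{LemMeasure}~(iii) with $p=M$. Together with \eqref{EqBlind}, this gives $S \leq CM^2\varepsilon + \mathsf{P} \, 4^{-M}$. By \eqref{EqSignal}, the last term is at most $S/2$ if $C_3$ is large. Hence, $\varepsilon \gtrsim S/M^2$, which is also true if $\varepsilon > 1$. Finally, Lemma~\ref{LemScale} and \eqref{EqSignal} yield
	\begin{equation*}
		\Vert f-\varphi \Vert_{k,\gamma} \gtrsim \frac{\varepsilon}{\ell^{k+s} L^\theta} \gtrsim \frac{\Rate(m,N)}{M^{k+s+4\theta+6}}. \qedhere
	\end{equation*}
\end{proof}

\subsubsection{Proof of Example~\ref{Ex}}

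\begin{proof}
	In (a) and (b), let $Z$ be the set of breakpoints. Only finitely many derivatives are non-zero, and they grow polynomially, which gives \eqref{EqSymbol}. Each function in (c) extends holomorphically, with polynomial growth, to the double sector $\lbrace \vert \im t \vert < \vert \re t \vert/2 \rbrace$. Cauchy's estimates on discs of radius $\vert t \vert/4$ then give \eqref{EqSymbol} with $Z = \lbrace 0 \rbrace$.
\end{proof}

\subsection{Proof of results in Section~\ref{SecFree}}
\label{SecProofFree}

\subsubsection{Proof of Theorem~\ref{ThmExact}}

\begin{proof}
	The upper bound is choice (b) after \eqref{EqLevel}. For the lower bound, fix an even integer $M \geq A+\gamma+4$ and let $D := \lceil D_0 \rceil$. Put $R := \lceil (2\vert Z \vert N)^{1/3} \rceil$, let $\Xi$ be the standard basis of $\R^{R^2}$, and let $f$ be given by Lemma~\ref{LemScale} with $\ell=1$ and $L=R$.

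	For a network $\varphi$ with $N$ neurons, choose $t_0$ as in Section~\ref{SecLower}. There are at most $R^2/2$ near neurons. Let $z$ be the point from Lemma~\ref{LemVertex} for their vectors $v_i$. By \eqref{EqSeparate},
	\begin{equation*}
		\langle \Phi \rangle_0 = \langle \Phi \rangle_z, \qquad \langle F \rangle_0 - \langle F \rangle_z \geq (1-e^{-1})/2.
	\end{equation*}
	On the other hand, $t_0 \lesssim R$ and $\Vert z \Vert \leq R$. Lemma~\ref{LemScale} therefore gives
	\begin{equation*}
		\vert \langle \Phi-F \rangle_0 \vert + \vert \langle \Phi-F \rangle_z \vert \lesssim R^\theta \Vert f-\varphi \Vert_{k,\gamma} \int_{\R^2} (1+\Vert x \Vert)^\gamma \vert \kappa(x) \vert dx.
	\end{equation*}
	The integral is a finite constant, so $\Vert f-\varphi \Vert_{k,\gamma} \gtrsim R^{-\theta} \gtrsim N^{-\theta/3}$.
\end{proof}

\subsubsection{Oscillations from a general activation function}

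A general $\rho$ need not have any localized finite difference. We therefore look for the scale and location at which it correlates best with a wave over $R$ periods. Plancherel's theorem then controls all other scales.

\begin{lemma}
	\label{LemWave}
	Let $\theta$ and $\rho$ be as in Theorem~\ref{ThmAll}, and let $R \geq 2$ be an integer. There are a random network $\Gamma: \R \rightarrow \C$ with $\mathcal{O}(R)$ neurons and a random function $g$ with $g/(C\log^2 R) \in \mathcal{G}_1$ such that $\Vert \Gamma-g \Vert_{k,\theta} \lesssim R^{-\theta}$ for every realization and $\Vert \E\Gamma-g_* \Vert_{k,\theta} \lesssim R^{-\theta}$.
\end{lemma}
\begin{proof}
	For a function $\psi$ and $K>0$, we write $\psi_K := K\psi(K\,\cdot)$. Fix a Schwartz function $\chi$ with $\widehat{\chi} = 1$ on $[-1,1]$ and $\operatorname{supp}\widehat{\chi} \subseteq [-2,2]$, and let $\psi := \chi-\chi_{1/2}$. For $G \in L^\infty(\R;\C)$, we define
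	\begin{equation*}
		V_G(a,b,\beta) := \int G(at+b) e^{-\ii\beta t} \varpi_{1/R}(t) dt, \qquad \Lambda(G) := \sup_{a>0, \ b \in \R, \ 1/4 \leq \vert \beta \vert \leq 4} \vert V_G(a,b,\beta) \vert.
	\end{equation*}

	\emph{Step 1: an energy bound.} For every $K>0$ and every interval $I$ of length $2R/K$,
	\begin{equation}
		\label{EqEnergy}
		\frac{1}{\vert I \vert} \int_I \vert G*\psi_K \vert^2 \lesssim R \, \Lambda(G)^2.
	\end{equation}
	Indeed, by the affine invariance of $\Lambda$ we may assume that $K=1$ and $I=[-R,R]$. The Fourier transform of $(G*\psi)\varpi_{1/R}$ vanishes outside $\lbrace 1/4 \leq \vert \beta \vert \leq 4 \rbrace$ and is bounded there by $\Vert \psi \Vert_{L^1}\Lambda(G)$. Since $\varpi_{1/R} \gtrsim 1/R$ on $I$, Plancherel's theorem gives \eqref{EqEnergy}. The same proof applies with $\psi'$ in place of $\psi$.

	\emph{Step 2: the network.} For a suitable $h>0$, the function $\sigma := \Delta_h^{q+1}\rho$ is non-constant. It is bounded together with its derivatives up to order $q+1$. Hence, $H := \sigma^{(k+1)}$ is bounded and not a.e.~constant, so that $H*\psi_K \neq 0$ for some $K$. By \eqref{EqEnergy}, this implies $\Lambda(H) \gtrsim 1/R$. Choose $(a,b,\beta)$ in the range above with $\vert V_H(a,b,\beta) \vert \geq \Lambda(H)/2$, and set
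	\begin{equation*}
		\sigma_0(t) := \frac{\sigma(at+b)}{a^{k+1}V_H(a,b,\beta)}, \qquad G := \sigma_0^{(k+1)}, \qquad \sigma_1 := \frac{(\ii\beta)^{k+1}}{(e^{\ii\beta}-1)^{k+2}} \Delta_1^{k+2}\sigma_0.
	\end{equation*}
	Then $\Lambda(G) \leq 2$, $V_G(1,0,\beta) = 1$, and $\Vert G \Vert_{L^\infty} \lesssim R$. Since $\Delta_1$ is differentiation followed by averaging over a unit interval, we have
	\begin{equation}
		\label{EqNu}
		\sigma_1^{(j)} = \nu_j * \Delta_1 G, \qquad \nu_j * \Delta_1 e^{\ii\beta\,\cdot} = (\ii\beta)^j e^{\ii\beta\,\cdot}, \qquad j \leq k+1,
	\end{equation}
	for measures $\nu_j$ of total variation $\mathcal{O}(1)$ supported in $[-k-1,0]$. With independent $U_1,...,U_R$ of density $\varpi_{1/R}$, we define the network
	\begin{equation*}
		\Gamma_0(t) := \frac1R \sum_{i=1}^R e^{-\ii\beta U_i} \sigma_1(t+U_i).
	\end{equation*}
	It has $\mathcal{O}(R)$ neurons, and its derivatives up to order $k+1$ are $\mathcal{O}(R)$.

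	\emph{Step 3: the mean.} We have $\E\Gamma_0^{(j)} = \nu_j*\Delta_1 Q$ with $Q(t) := V_G(1,t,\beta)$. The function $e^{-\ii\beta t}Q(t)$ is bounded by $2$, equals $1$ at zero, and has spectrum in $[-1/(4R),1/(4R)]$. Its derivative is therefore $\mathcal{O}(1/R)$, and $\vert Q(t)-e^{\ii\beta t} \vert \lesssim \min(1,\vert t \vert/R)$. By \eqref{EqNu} and $\theta \leq 1$,
	\begin{equation}
		\label{EqMean}
		\Vert \E\Gamma_0 - e^{\ii\beta\,\cdot} \Vert_{k,\theta} \lesssim R^{-\theta}, \qquad \vert \E\Gamma_0^{(j)} \vert \lesssim 1, \quad j \leq k+1.
	\end{equation}

	\emph{Step 4: the fluctuations.} Let $L$ be the power of two in $[R^{2/\theta},2R^{2/\theta})$. We have $\chi_L = \chi_{1/L} + \sum_K \psi_K$, where the sum runs over the $\mathcal{O}(\log R)$ powers of two with $1/L < K \leq L$. On every interval of length $R$, each $\Delta_1(G*\psi_K)$ has mean square $\mathcal{O}(R)$. For $K \geq 1$, this follows from \eqref{EqEnergy} by covering the interval. For $K<1$, we apply \eqref{EqEnergy} to $(G*\psi_K)' = K\,G*(\psi')_K$, which gives mean square $\mathcal{O}(K^2R)$ on intervals of length $2R/K$, and hence $\mathcal{O}(KR)$ on intervals of length $2R$. Moreover, $\vert \Delta_1(G*\chi_{1/L}) \vert \lesssim R/L \leq 1$. Thus, $\Delta_1(G*\chi_L)$ has mean square $\mathcal{O}(R\log^2 R)$ on every interval of length $R$.

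	By \eqref{EqNu}, \eqref{EqMean}, and the decay of $\varpi$, the value $(\Gamma_0*\chi_L)^{(j)}(t)$, $j \leq k+1$, is therefore an average of $R$ independent variables of size $\mathcal{O}(R)$, second moment $\mathcal{O}(R\log^2 R)$, and mean $\mathcal{O}(1)$. By Bernstein's inequality, for large $C'$ its modulus exceeds $C'\log^2 R$ with probability at most $4\exp(-cC'\log^2 R)$. As a function of $t$, it has Lipschitz constant $\mathcal{O}(RL)$. A union bound over a grid of $\mathcal{O}(L^3)$ points yields an event $\mathcal{A}$ of probability at least $1-1/L$ on which
	\begin{equation*}
		\vert (\Gamma_0*\chi_L)^{(j)}(t) \vert \lesssim \log^2 R, \qquad \vert t \vert \leq 2L, \quad j \leq k+1.
	\end{equation*}
	We set $\Gamma := \one_{\mathcal{A}}\Gamma_0$ and $g(t) := \one_{\mathcal{A}} \, \widehat{\chi}(t/L) (\Gamma_0*\chi_L)(t)$. Then $g/(C\log^2 R) \in \mathcal{G}_1$. For $j \leq k$, the function $(\Gamma-g)^{(j)}$ is $\mathcal{O}(R/L)$ on $[-L,L]$ and $\mathcal{O}(R)$ elsewhere. Hence, $\Vert \Gamma-g \Vert_{k,\theta} \lesssim RL^{-\theta} \leq 1/R$. In addition, $\Vert \E\Gamma-\E\Gamma_0 \Vert_{k,\theta} \lesssim R/L \leq 1/R$. In view of \eqref{EqMean}, the substitution $t \mapsto t/\beta$ finishes the proof.
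\end{proof}

\subsubsection{Proof of Theorem~\ref{ThmAll} and Proposition~\ref{PropDeep}}

Since $\Psi(T) \leq T$ and $\theta \leq 1$, we have $\Theta(1,n) \leq n^{-\theta/2}$.

\begin{proof}[Proof of Theorem~\ref{ThmAll}]
	For the upper bound, we may assume that $N$ is large. Let $R := \lfloor cN^{1/3} \rfloor$, and let $\varphi$ be the average of $R^2$ independent copies of $[y,\xi,\Gamma]$, with $(y,\xi)$ from \eqref{EqRepr} and $\Gamma$ from Lemma~\ref{LemWave}. For small $c$, it has at most $N$ neurons. By \eqref{EqRidge}, replacing $\Gamma$ by $g$ and $g_*$ by $\E g$ costs $\mathcal{O}(R^{-\theta})$. Hence, Proposition~\ref{PropSample} gives
	\begin{equation*}
		\E \Vert f-\varphi \Vert_{k,\theta} \lesssim R^{-\theta} + \Theta(1,R^2) \log^2 R \lesssim N^{-\theta/3}\log^2 N.
	\end{equation*}

	If $\rho$ is periodic, we may assume after a dilation that it has a non-zero Fourier coefficient $c_\rho$ at frequency $1$. For $U$ uniformly distributed over a period, the single neuron $g(t) := c_\rho^{-1}e^{-\ii U}\rho(t+U)$ satisfies $\E g = g_*$ and $g/C \in \mathcal{G}_1$. Proposition~\ref{PropSample} with $n=N$ gives the bound $N^{-\theta/2}$.

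	For the lower bound, let $\Xi$ be the standard basis of $\R^{2N}$, and let $f$ be given by Lemma~\ref{LemScale} with $\ell=1$ and $L=\sqrt{2N}$. Let $\varphi$ be any $C^k$-function that depends only on $N$ linear forms. By Lemma~\ref{LemVertex}, these forms vanish at a point $(0,z)$ with $z \in [-1,1]^{2N}$ having at least $N$ coordinates equal to $\pm 1$. Then $\Phi(0,z) = \Phi(0,0)$, whereas $F(0,0)-F(0,z) \geq (1-\cos 1)/2$. Hence, $\Vert f-\varphi \Vert_{k,\gamma} \gtrsim L^{-\theta} \gtrsim N^{-\theta/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropDeep}]
	The lower bound was just proved, since such a network depends only on $N$ linear forms. For the upper bound, let $\rho(t) := \dist(t,2\pi\mathbb{Z})$, whose Fourier coefficient $c_\rho$ at frequency $1$ is non-zero, and let $l := \lceil \log_2 N \rceil$. Up to affine changes of variables, $\rho_l := \rho \, \one_{[-2^l\pi,2^l\pi]}$ is the $(l+1)$-fold composition of the tent map $t \mapsto \max(0,1-\vert 2t-1 \vert)$. As in \cite{telgarsky16}, it is therefore a ReLU network with $l+1$ hidden layers of three neurons each.

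	For $U$ uniformly distributed on $[0,2\pi]$, the function $g(t) := c_\rho^{-1}e^{-\ii U}\rho_l(t+U)$ satisfies $g/C \in \mathcal{G}_1$ and $\E g(t) = g_*(t)$ for $\vert t \vert \leq (2^l-2)\pi$. Thus, $\Vert \E g-g_* \Vert_{0,\theta} \lesssim N^{-\theta}$. The claim follows from \eqref{EqRidge} and Proposition~\ref{PropSample} with $n \asymp N/\log N$.
\end{proof}

\end{document}
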